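# Quantization as a Correlation Device in Decentralized Q-Learning for Continuous-Space Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantizing the state is a standard way to extend multi-agent Q-learning to continuous spaces, and in a decentralized system each agent chooses its own quantizer. We determine what the rest points of the algorithm of Altabaa, Yongacoglu and Yüksel become as these quantizers are refined. For games with continuous positive transition densities, the limits are exactly the stationary correlated equilibria. Regular bins do not restore Nash equilibrium: in high enough dimension, boxes of aspect ratio at most two approximate every correlated equilibrium. We prove that no fixed dimension suffices for this, even with arbitrary boxes. Finally, we give a game on $[0,1]$ with uniform quantizers in which the policy updates converge from every initial policy, while both agents keep a positive regret that does not depend on the resolution.

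## 1 Introduction

In multi-agent reinforcement learning, several agents adapt at once to an environment that each of them helps to shape. When this environment is a stochastic game with a continuous state, the simplest way to apply tabular methods is to divide the state space into bins. For a single agent this costs little, since Q-learning on fine enough bins yields a nearly optimal policy under weak continuity assumptions [9].

Altabaa, Yongacoglu and Yüksel [1] carried this idea over to games. In their algorithm, each agent quantizes the global state in its own way, learns Q-values while all policies are frozen, and then moves to an estimated best reply. Their Theorem 4.1 states that, against fixed opponents, a fine enough quantizer makes this reply nearly optimal. Their Proposition 6.1 concludes that a joint policy at which the algorithm stops is an $\epsilon$-equilibrium, with $\epsilon\to0$ as the quantizers are refined. This conclusion exchanges two limits. As one agent's bins shrink, so do those of its opponents, whose actions may keep varying inside its bins.

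In this paper, we determine what can be guaranteed instead. The small disagreements between quantizers act as private signals, and their strategic effect survives refinement. The resulting guarantee is correlated equilibrium, and it cannot be improved, because every stationary correlated equilibrium occurs in the limit.

The direct construction of a given equilibrium uses disconnected bins, so one might hope for a stronger guarantee when bins are boxes. Our main technical results address this possibility. Boxes do exclude some correlated equilibria in each fixed dimension, but the restriction disappears as the dimension grows.

**Contributions:**

- In Theorem 4.1, we characterize the limits of rest points as the mesh, tolerance and experimentation probabilities vanish. Corollary 4.1 says exactly when the agents' regret vanishes too.
- In Theorem 5.1, we approximate every stationary correlated equilibrium using boxes of aspect ratio at most two. The required dimension depends only on the action sets and the accuracy.
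- In Theorem 5.2, we construct for each dimension a two-agent game with a strict correlated equilibrium that no box quantizers can approach.
- In Theorem 6.1, we show that the failure of near-optimality can be the almost sure outcome of the policy-updating process, even with uniform quantizers on an interval.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats general quantizers, and Section 5 treats boxes. Section 6 analyzes the dynamics in an example.

**Notation.** We write $\mathcal P(S)$ for the probability measures on $S$, and $|S|$ for Lebesgue measure or, for finite sets, cardinality. For $s\in\mathcal P(\mathbb U^1\times\dots\times\mathbb U^N)$ and $a\in\mathbb U^i$, the probability that $u^i=a$ is $s^i(a)$, and the conditional law of $u^{-i}$ is $s(\cdot|a)$. A *box* is a product of intervals. Norms of functions are supremum norms.

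## 2 Related Work

The algorithm of [1] combines decentralized Q-learning [2] with quantized Q-learning [9]. Its rest points are instances of the subjective equilibria studied in [10, 15]. The closest positive result is due to Saldi, Arslan and Yüksel [14]. Under setwise continuity, they show that equilibria of a finite model built from one *common* quantizer are approximate Nash equilibria. Our games satisfy stronger continuity assumptions, so the failures below come from the use of different quantizers.

Aumann [3, 4] showed that optimizing on private partitions of a probability space gives a correlated equilibrium, and that every correlated equilibrium of a finite game arises in this way. The disconnected bins in Theorem 4.1 are his construction. That rapidly oscillating functions of a common signal retain correlation in the limit was observed by Milgrom and Weber [12]. For stochastic games, stationary equilibria with public correlation appear in [13]. We use the version with private recommendations, as in [8].

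Other learning rules also generate correlation. In [6], agents use a public signal to learn a lottery over pure Nash equilibria. D'Andrea and Light [7] characterize the limits of empirical play under statewise no-regret learning in finite stochastic games. Here the correlation comes from fixed deterministic policies and the geometry of their bins.

We know of no earlier results on which correlated equilibria box partitions can generate. Our construction extends the parity-check colouring of the Hamming code. Our lower bound finds a four-cycle, as in Zarankiewicz-type problems. However, point–box incidence graphs without four-cycles can have unbounded average degree even in the plane [5], and our argument relies on volumes instead of edge counts.

## 3 Background on Stochastic Games and Quantized Q-Learning

There are $N$ agents, with finite action sets $\mathbb U^i$ and joint action set $\mathbf U$. The state space is $\mathbb X=[0,1]^d$. From initial state $x$, agent $i$ minimizes $J^i_x=\mathbb E_x\sum_{t\ge0}(\beta^i)^tc^i(x_t,u_t)$, where $\beta^i\in[0,1)$. The following assumption holds throughout.

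**Assumption 3.1.** The costs $c^i$ are continuous and nonnegative. The transition kernel has a density $p(z|x,u)$ that is jointly continuous and strictly positive.

Doeblin's condition then holds under every stationary policy, and so does [1, Assumption 4.1] whenever the bins have positive volume. Put
$$\Lambda=(1-\max_i\beta^i)^{-1},\qquad L=\Lambda\max_i\|c^i\|.$$

A *correlated policy* is a stochastic kernel $\sigma$ from $\mathbb X$ to $\mathbf U$, under which $u_t\sim\sigma(\cdot|x_t)$. Define
$$G^i_\sigma(x,u)=c^i(x,u)+\beta^i\int J^i_z(\sigma)\,p(z|x,u)\,dz.$$
This function is continuous and takes values in $[0,L]$.

**Definition 3.1.** A correlated policy $\sigma$ is a *stationary correlated equilibrium* if, for almost every $x$, every $i$ and all $a,a'\in\mathbb U^i$,
$$\sum_{u^{-i}}\sigma(a,u^{-i}|x)\big[G^i_\sigma(x,a,u^{-i})-G^i_\sigma(x,a',u^{-i})\big]\le0.\tag{1}$$

We identify a deterministic stationary joint policy $\pi$ with the kernel $\mathbf 1\{\pi(x)=u\}$. We write $\sigma_n\rightharpoonup\sigma$ if $\int\varphi(x)\sigma_n(u|x)dx\to\int\varphi(x)\sigma(u|x)dx$ for every $u$ and every integrable $\varphi$. Every sequence of correlated policies has a convergent subsequence, by weak-star compactness.

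The *regret* of agent $i$ is
$$R^i(\pi)=\int_{\mathbb X}\Big[J^i_x(\pi)-\inf_\gamma J^i_x(\gamma,\pi^{-i})\Big]dx,$$
where $\gamma$ ranges over all of its policies. An $\epsilon$-Nash equilibrium has $R^i\le\epsilon$ for all $i$.

We now recall [1, Algorithm 1]. Agent $i$'s quantizer is a finite Borel partition of $\mathbb X$ into bins of positive volume, and $B^i(x)$ is the bin containing $x$. The agent has a deterministic baseline policy $\pi^i$, constant on its bins. During an exploration phase it follows the perturbation $\pi^i_\rho$, which replaces the baseline action by a uniform one with probability $\rho^i\in(0,1)$. We call the quantizers, the $\rho^i$ and $\pi$ together a *configuration*. Its *mesh* is the largest diameter of a bin.

Let $\mu$ be the invariant law of the state under $\pi_\rho$. As a phase grows longer, agent $i$'s Q-iterates converge almost surely to the unique solution of
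$$Q^i(B,a)=\int_B\sum_{u^{-i}}\pi^{-i}_\rho(u^{-i}|x)\Big[c^i(x,a,u^{-i})+\beta^i\!\int\min_{a'}Q^i(B^i(z),a')\,p(z|x,a,u^{-i})\,dz\Big]\frac{\mu(dx)}{\mu(B)}.\tag{2}$$
See [1, Theorem 4.1] and [10, Theorem 2.1]. The agent keeps its policy if, in every bin, the baseline action is within a tolerance $\delta$ of the minimum.

**Definition 3.2.** The *gap* of a configuration is
$$\operatorname{gap}=\max_{i,B}\Big[Q^i(B,\pi^i(B))-\min_aQ^i(B,a)\Big],$$
where $B$ ranges over agent $i$'s bins. The configuration is a *$\delta$-subjective equilibrium* if its gap is at most $\delta$. A sequence of configurations is *vanishing* if the mesh, the gap and all $\rho^i$ tend to zero.

Thus $\delta$-subjective equilibria are the absorbing states of the idealized process of [1, Section 5], which uses the limiting Q-values.

## 4 Limits of Subjective Equilibria under Fine Quantization

We first compare the learned incentives with the true ones. We then assemble local correlation devices into global quantizers.

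### 4.1 Subjective and Objective Incentives

For a configuration, the largest true gain from a one-step deviation that is constant on a bin is
$$\Delta=\max_{i,B,a}\frac1{|B|}\int_B\big[G^i_\pi(x,\pi(x))-G^i_\pi(x,a,\pi^{-i}(x))\big]dx.$$

**Lemma 4.1.** There is a function $\xi(h,\rho)$, depending only on the game and tending to zero as $h,\rho\to0$, such that every configuration with mesh at most $h$ and all $\rho^i\le\rho$ satisfies
$$\operatorname{gap}\le3\Lambda\Delta+\xi,\qquad\Delta\le3\Lambda\operatorname{gap}+\xi.$$

*Proof.* Fix $i$. For a Borel function $G:\mathbb X\times\mathbf U\to[0,L]$, let $\bar G(B,a)$ be the Lebesgue average of $G(x,a,\pi^{-i}(x))$ over $B$. Let $\hat G(B,a)$ be the average taken instead with $\mu$ and $\pi^{-i}_\rho$, as in (2). Put
$$\Delta(G)=\max_B\big[\bar G(B,\pi^i(B))-\min_a\bar G(B,a)\big].$$

Let $w$ be the modulus of continuity of $p$ in $z$, uniform in $(x,u)$. The density of $\mu$ is a mixture of transition densities. It is therefore at least $\min p$, and it varies by at most $w(h)$ on a bin. Hence
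$$\|\hat G-\bar G\|\le\zeta:=L\big(w(h)/\min p+N\rho\big).$$

On these functions, consider the $\beta^i$-contractions
$$FG=c^i+\beta^i\!\int G(z,\pi(z))\,p(z|\cdot)\,dz,\qquad \hat FG=c^i+\beta^i\!\int\min_a\hat G(B^i(z),a)\,p(z|\cdot)\,dz.$$
The fixed point of $F$ is $G^i_\pi$. The fixed point $H$ of $\hat F$ satisfies $\hat H=Q^i$.

The number $\min_a\hat G(B,a)$ is within $\Delta(G)+\zeta$ of the mean of $G(z,\pi(z))$ over $B$. Replacing $G(z,\pi(z))$ by its bin means changes its integral against $p$ by at most $Lw(h)\le\zeta$. Thus $\|\hat FG-FG\|\le\Delta(G)+2\zeta$. Applying this at each of the two fixed points gives
$$\|H-G^i_\pi\|\le\Lambda\big(\min\{\Delta(H),\Delta(G^i_\pi)\}+2\zeta\big).$$
Since $|\Delta(H)-\Delta(G^i_\pi)|\le2\|H-G^i_\pi\|$, each of $\Delta(H)$ and $\Delta(G^i_\pi)$ is at most $3\Lambda$ times the other, plus $4\Lambda\zeta$. Finally, agent $i$'s gap is within $2\zeta$ of $\Delta(H)$. Take $\xi=10\Lambda\zeta$. ∎

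**Lemma 4.2.** If $\sigma_n\rightharpoonup\sigma$, then $G^i_{\sigma_n}\to G^i_\sigma$ uniformly. If $\|\sigma'(\cdot|x)-\sigma(\cdot|x)\|_1\le\epsilon$ almost everywhere, then $\|G^i_{\sigma'}-G^i_\sigma\|\le\Lambda L\epsilon$.

*Proof.* Policy evaluation is a $\beta^i$-contraction, so
$$\|G^i_{\sigma'}-G^i_\sigma\|\le\Lambda\sup_{x,u}\Big|\sum_v\int\big(\sigma'(v|z)-\sigma(v|z)\big)G^i_\sigma(z,v)\,p(z|x,u)\,dz\Big|.$$
This gives the second claim. The test functions $G^i_\sigma(\cdot,v)p(\cdot|x,u)$ form a compact subset of $L^1$. Weak-star convergence of a bounded sequence is uniform on such a set, which gives the first claim. ∎

### 4.2 Building a Correlation Device from Bins

**Definition 4.1.** A *layout* on a cube $K$ gives each agent $i$ a finite partition of $K$ into bins of positive volume, with a label in $\mathbb U^i$ on each bin. Let $u(X)$ be the vector of labels at a uniform point $X\in K$. The layout *$\epsilon$-realizes* $s\in\mathcal P(\mathbf U)$ if:

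1. the law of $u(X)$ is within $\epsilon$ of $s$ in $\ell^1$;
2. for every bin $B$ of every agent $i$, its label $a$ has $s^i(a)>0$, and the law of $u^{-i}(X)$ given $X\in B$ is within $\epsilon$ of $s(\cdot|a)$ in $\ell^1$.

The second condition allows no exceptional bins, because one unsatisfied bin is enough to trigger a policy update.

**Lemma 4.3.** Let $\sigma$ be a stationary correlated equilibrium and let $\epsilon\ge0$. Divide $\mathbb X$ into $n^d$ equal cubes. On each cube $K$, choose a layout that $\epsilon$-realizes the average $\sigma_K$ of $\sigma$ over $K$. Use these bins as quantizers and the labels as the policy $\pi_n$, and let $\rho^i_n\to0$. Then
$$\limsup_n\operatorname{gap}_n\le9\Lambda^2L\epsilon,$$
and every limit point $\sigma'$ of $(\pi_n)$ satisfies $\|\sigma'(\cdot|x)-\sigma(\cdot|x)\|_1\le\epsilon$ almost everywhere.

*Proof.* It suffices to work along a subsequence with $\pi_n\rightharpoonup\sigma'$. A continuous $\varphi:\mathbb X\to\mathbb R^{\mathbf U}$ is nearly constant on small cubes, so condition 1 gives
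$$\int\langle\varphi,\sigma'-\sigma\rangle\,dx\le\epsilon\int\max_u|\varphi_u(x)|\,dx.$$
By density this holds for all bounded measurable $\varphi$, which proves the claim about $\sigma'$.

Let $\kappa_n\to0$ bound the oscillation of every $G^i_\sigma(\cdot,u)$ on the cubes, and choose $x_K\in K$. Suppose a bin $B\subset K$ of agent $i$ has label $a$. Averaging (1) over $K$ and dividing by $\sigma^i_K(a)$ gives
$$\sum_{u^{-i}}\sigma_K(u^{-i}|a)\big[G^i_\sigma(x_K,a,u^{-i})-G^i_\sigma(x_K,a',u^{-i})\big]\le2\kappa_n.$$
By condition 2, the mean over $B$ of $G^i_\sigma(x,a,\pi_n^{-i}(x))-G^i_\sigma(x,a',\pi_n^{-i}(x))$ is at most $4\kappa_n+L\epsilon$. Lemma 4.2 gives $\limsup\|G^i_{\pi_n}-G^i_\sigma\|\le\Lambda L\epsilon$. Hence $\limsup\Delta_n\le3\Lambda L\epsilon$, and Lemma 4.1 completes the proof. ∎

### 4.3 Characterization of the Limits

**Theorem 4.1.** A correlated policy is the limit of the baseline policies of some vanishing sequence if and only if it is a stationary correlated equilibrium.

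*Proof.* Suppose that a vanishing sequence has $\pi_n\rightharpoonup\sigma$. Then $\Delta_n\to0$ by Lemma 4.1. Fix $i,a,a'$ and a continuous $\varphi\ge0$. Summing over the bins on which $\pi^i_n=a$ gives
$$\int_{\{\pi^i_n=a\}}\varphi(x)\big[G^i_{\pi_n}(x,a,\pi_n^{-i}(x))-G^i_{\pi_n}(x,a',\pi_n^{-i}(x))\big]dx\le\|\varphi\|\Delta_n+L\max_B\operatorname{osc}_B\varphi.$$
The right side tends to zero. By Lemma 4.2, the left side tends to the integral of $\varphi$ times the expression in (1). Since $\varphi$ was arbitrary, (1) holds almost everywhere.

Conversely, let $\sigma$ be a stationary correlated equilibrium. Cut each cube $K$ into parallel slabs of relative volumes $\sigma_K(u)$, one for each $u$ in the support of $\sigma_K$. Let agent $i$'s bin with label $a$ be the union of the slabs with $u^i=a$. This layout $0$-realizes $\sigma_K$, so Lemma 4.3 applies with $\epsilon=0$. ∎

**Corollary 4.1.** Along a vanishing sequence with limit $\sigma$, all regrets $R^i(\pi_n)$ tend to zero if and only if, for almost every $x$, the law $\sigma(\cdot|x)$ is supported on pure Nash equilibria of the one-shot game with costs $G^i_\sigma(x,\cdot)$.

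*Proof.* Fix $i$. Let $e_n(x)$ be the integrand of $R^i(\pi_n)$, and put
$$g_n(x)=G^i_{\pi_n}(x,\pi_n(x))-\min_aG^i_{\pi_n}(x,a,\pi_n^{-i}(x)),\qquad b_n=\sup_{x,u}\int e_n(z)p(z|x,u)\,dz.$$
The Bellman equation for the best reply gives $g_n\le e_n\le g_n+\beta^ib_n$. Integrating against $p$ gives $b_n\le\Lambda\|p\|\int g_n$. Thus $R^i(\pi_n)\to0$ exactly when $\int g_n\to0$. By Lemma 4.2,
$$\int g_n\,dx\to\int\sum_u\sigma(u|x)\Big[G^i_\sigma(x,u)-\min_aG^i_\sigma(x,a,u^{-i})\Big]dx.$$
Every summand is nonnegative, and the claim follows. ∎

By compactness, regret vanishes along *every* vanishing sequence precisely when all stationary correlated equilibria of the game are such lotteries over pure equilibria.

## 5 Box Quantizers and the Dimension of the State Space

We now ask how much of Theorem 4.1 survives when every bin must be a box.

### 5.1 Boxes Suffice in High Dimension

An *$r$-subcube* of $\{0,1\}^D$ is obtained by fixing all but $r$ coordinates. The construction rests on a single colouring that can be tiled in many different ways.

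**Lemma 5.1.** Let $r,k\ge1$, let $q=2^r$, and let $\Omega$ be a set of $q^k$ colours. For some $D$ there is a colouring $\chi:\{0,1\}^D\to\Omega$ with equal colour classes and the following property. For every $P\subset\Omega$ with $|P|=q$, the set $\chi^{-1}(P)$ is a disjoint union of $r$-subcubes, each containing every colour of $P$ exactly once.

*Proof.* We first tile with affine lines over $\mathbb F=\mathbb F_q$, and then turn the lines into subcubes. Identify $\Omega$ with $\mathbb F^k$.

*Step 1.* Let $E$ be the set of polynomials over $\mathbb F$ of degree less than $q$ with constant term $1$. It is both an affine space over $\mathbb F$ and a group under multiplication modulo $z^q$. The logarithmic derivative
$$\ell(e)=e'/e\bmod z^{q-1}$$
is a homomorphism from this group to the additive group of $\mathbb F[z]/(z^{q-1})$. In characteristic two,
$$\ell(1+tz)=t+t^2z+\dots+t^{q-1}z^{q-2}.$$
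By the Vandermonde determinant, these vectors form a basis as $t$ ranges over the nonzero elements of $\mathbb F$.

Enumerate each $q$-element set $P$ as $\{\omega_P(t):t\in\mathbb F\}$. There is then an $\mathbb F$-linear map $T_P$ into $\Omega$ such that
$$T_P\,\ell(1+tz)=\omega_P(t)-\omega_P(0)\qquad\text{for all }t\in\mathbb F.$$
Let $V=\prod_PE$, with one factor for each $P$. Colour $v\in V$ by $\phi(v)=\sum_PT_P\,\ell(v_P)$.

Fix $P$, and let $v^t$ be $v$ with its $P$-component multiplied by $1+tz$. The map $v\mapsto v^t$ permutes $V$ and adds $\omega_P(t)-\omega_P(0)$ to every colour. It therefore maps the class of $\omega_P(0)$ bijectively onto the class of $\omega_P(t)$. Any two colours lie in a common $P$, so all classes have equal size.

It follows also that the sets $\{v^t:t\in\mathbb F\}$ with $\phi(v)=\omega_P(0)$ partition $\phi^{-1}(P)$, and that each contains every colour of $P$ once. Each is an affine line, since $v_P(1+tz)=v_P+t(zv_P)$.

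*Step 2.* Write $V=v_0+W$ with $W$ a vector space. Put $D=|W|$ and index the coordinates of $\{0,1\}^D$ by $W$. The map
$$\Phi(x)=v_0+\sum_{h\in W}x_hh$$
is an $\mathbb F_2$-affine surjection onto $V$, so its fibres have equal size.

Let $S$ be a line from Step 1, and let $h_1,\dots,h_r$ be an $\mathbb F_2$-basis of its direction space. Flipping any of the coordinates $h_1,\dots,h_r$ preserves $\Phi^{-1}(S)$. Hence $\Phi^{-1}(S)$ is a disjoint union of $r$-subcubes, each mapped bijectively onto $S$. Take $\chi=\phi\circ\Phi$. ∎

**Theorem 5.1.** For any finite action sets and any $\epsilon>0$, there is $d_0$ such that the following hold for all $d\ge d_0$.

1. Every $s\in\mathcal P(\mathbf U)$ is $\epsilon$-realized on $[0,1]^d$ by a layout of boxes whose side lengths are $1/2$ or $1$.
2. Let $\sigma$ be a stationary correlated equilibrium of any game on $[0,1]^d$ with these action sets. There are configurations with $\rho^i_n\to0$, whose bins are boxes with side lengths $1/(2n)$ or $1/n$, such that $\limsup\operatorname{gap}_n\le9\Lambda^2L\epsilon$. Every limit point of their policies is within $\epsilon$ of $\sigma$ in $\ell^1$ at almost every state.

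*Proof.* Part 2 follows from part 1 and Lemma 4.3. For part 1, first fix $s$ and choose $q=2^r\ge2$ with $|\mathbf U|/q\le\epsilon/4$. For large $k$, there is a law $\tilde s$ with the same support as $s$ whose entries are multiples of $q^{1-k}$, and such that $\tilde s$ and its conditional laws are within $\epsilon/4$ of those of $s$. Let $\Omega$ consist of $q^k\tilde s(u)$ distinct copies of each joint action $u$.

Fix $i$ and an action $a$ of positive probability. The number of elements of $\Omega$ with $u^i=a$ is $qn_a$ for an integer $n_a$. List these elements with the copies of each joint action consecutive, and deal them cyclically into $n_a$ sets of size $q$. The number of copies of $(a,u^{-i})$ in each set is within one of $q\tilde s(u^{-i}|a)$. The empirical law of $u^{-i}$ in each set is therefore within $\epsilon/4$ of $\tilde s(\cdot|a)$.

As $a$ varies, these sets partition $\Omega$. Take the colouring of Lemma 5.1, common to all agents. For each of agent $i$'s sets $P$, tile $\chi^{-1}(P)$ as in the lemma and give its subcubes the corresponding label $a$. Identify $\{0,1\}^D$ with the $2^D$ cubes of side $1/2$ in $[0,1]^D$. Subcubes become boxes of the required shape. The joint label has law $\tilde s$, and the layout $\epsilon/2$-realizes $s$.

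The conditional laws involved are continuous at $s$, so the same layout $\epsilon$-realizes every law in a neighbourhood of $s$. Finitely many such neighbourhoods cover $\mathcal P(\mathbf U)$. Let $d_0$ be the largest of their dimensions $D$, and extend each layout to dimension $d$ by taking products with $[0,1]^{d-D}$. ∎

### 5.2 No Fixed Dimension Suffices

Boxes of unrestricted shapes can meet arbitrarily many boxes of another partition, so counting neighbours gives no obstruction. We instead use two classical inequalities.

- The Loomis–Whitney inequality [11]: for $E\subset\mathbb R^d$ with $d\ge2$, $|E|^{d-1}$ is at most the product of the measures of the projections of $E$ onto the $d$ coordinate hyperplanes.
- The one-dimensional Hardy–Littlewood inequality: the union of all intervals of which $Z\subset\mathbb R$ occupies at least a fraction $t$ has length at most $2|Z|/t$.

**Lemma 5.2.** Let $d\ge2$, $M=8d^2$ and $\theta=(4M^3)^{-d}$. Let $\mathcal A$ and $\mathcal B$ be finite families of boxes of positive volume in $\mathbb R^d$, disjoint within each family. Label the boxes of $\mathcal A$ by points, and those of $\mathcal B$ by lines, of a projective plane. Suppose that for every box $C$ in either family:

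1. boxes of the other family whose labels are incident to the label of $C$ cover at least a fraction $1-\theta$ of $C$;
2. boxes of the other family with any one label cover at most a fraction $\theta$ of $C$.

Then both families are empty.

*Proof.* Suppose not. We will find two distinct points lying on two distinct lines of the projective plane. Take all boxes half-open, and scale so that their union $W$ has volume one. Where they exist, let $A(x)\in\mathcal A$ and $B(x)\in\mathcal B$ be the boxes containing $x$, with labels $f(x)$ and $g(x)$.

Let $Z\subset W$ be the set where the labels are not both defined and incident. Then $|Z|\le2\theta$. Let $Z^*$ be the union of $Z$ and all axis-parallel segments of which $Z$ occupies at least a fraction $1/(4M)$. The Hardy–Littlewood inequality and Fubini's theorem give
$$|Z^*|\le(1+8dM)|Z|\le18dM\theta.$$

Cut each box into $M^d$ equal half-open sub-boxes by dividing every side into $M$ parts. Call a sub-box *inner* if it does not touch the boundary of its box. For $x\in\bigcup\mathcal A$, let $I_l(x)$ be the segment through $x$ that crosses its sub-box in coordinate direction $\mathbf e_l$. Let $\alpha_l(x)$ be the length of this segment if the sub-box is inner, and put $\alpha_l=0$ everywhere else. Define $J_l$ and $\gamma_l$ in the same way from $\mathcal B$. Then
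$$|t|<\alpha_l(x)\ \Rightarrow\ x+t\mathbf e_l\in A(x),\qquad |t|<\gamma_l(x)\ \Rightarrow\ x+t\mathbf e_l\in B(x).\tag{3}$$

We claim that some $x\in W$ has the following four properties.

**(a)** The point $x$ is outside $Z^*$, and both of its sub-boxes are inner.

**(b)** For each $l$, the set $Z^*$ occupies less than a fraction $1/(4M)$ of $I_l(x)$.

**(c)** For all $l,j$, we have $\gamma_j\ge\gamma_j(x)$ on at least a fraction $1/M$ of $I_l(x)$, and $\alpha_l\ge\alpha_l(x)$ on at least a fraction $1/M$ of $J_j(x)$.

**(d)** For some $l$, we have $g=g(x)$ on at most a fraction $1/(4M)$ of $I_l(x)$. For some $j$, we have $f=f(x)$ on at most a fraction $1/(4M)$ of $J_j(x)$.

Property (a) fails on volume at most $|Z^*|+4d/M$. Among the remaining points, (b) fails on volume at most $4dM|Z^*|$, by Markov's inequality.

For (c), fix $l,j$ and one segment $I_l$. The function $\gamma_j$ takes finitely many values. The points of the segment where the first condition fails, if there are any, form a set $\{\gamma_j\ge t\}$, where $t$ is their least value. This set has relative length less than $1/M$. By Fubini's theorem and symmetry, (c) fails on volume at most $2d^2/M$.

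For (d), rescale a sub-box of $\mathcal A$ to the unit cube. For each label $b$, the part $E_b$ where $g=b$ has $|E_b|\le\theta M^d$. Let $E'_b\subset E_b$ be the set where the first half of (d) fails. Each projection of $E'_b$ has measure at most $4M|E_b|$. By the Loomis–Whitney inequality,
$$|E'_b|^{d-1}\le(4M|E_b|)^d\le(4M^2)^d\theta\,|E_b|^{d-1}=M^{-d}|E_b|^{d-1}.$$
Thus $|E'_b|\le|E_b|/M$. Summing over labels, sub-boxes and both families shows that (d) fails on volume at most $2/M$.

The total excluded volume is at most
$$\frac{4d+2d^2+2}{M}+90d^2M^2\theta\le\frac9{16}+\frac1{16}<1,$$
which proves the claim.

Fix such an $x$, and take $l,j$ from (d). By (b), (c) and (d), there is $y\in I_l(x)$ with
$$\gamma_j(y)\ge\gamma_j(x),\qquad y\notin Z^*,\qquad g(y)\ne g(x).$$
Next choose $z\in J_j(x)$ with
$$\alpha_l(z)\ge\alpha_l(x),\qquad z\notin Z,\qquad w:=y+z-x\notin Z,\qquad f(z)\ne f(x).$$
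This is possible because the first condition holds on at least a fraction $1/M$ of the segment, and each other condition removes at most $1/(4M)$. For the second and third conditions we use $x\notin Z^*$ and $y\notin Z^*$, noting that $J_j(x)+y-x$ is a segment through $y$.

We have $y\in A(x)$ and $z\in B(x)$. Since $|z-x|<\gamma_j(x)\le\gamma_j(y)$ and $|y-x|<\alpha_l(x)\le\alpha_l(z)$, (3) gives $w\in B(y)\cap A(z)$. All of $x,y,z,w$ lie in $W\setminus Z$, so the pairs
$$(f(x),g(x)),\quad(f(x),g(y)),\quad(f(z),g(x)),\quad(f(z),g(y))$$
are incident. This is impossible in a projective plane. ∎

**Theorem 5.2.** For each $d\ge2$, there are $\rho_0>0$ and a two-agent game on $[0,1]^d$ with i.i.d. uniform states, state-independent costs and $\exp(O(d\log d))$ actions, including an action *exit* for each agent, such that:

1. some strict correlated equilibrium never uses *exit*, and gives each agent a stage cost one less than joint exit does;
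2. for all box quantizers, all $\rho^i\le\rho_0$ and all $\delta\le1/4$, the only $\delta$-subjective equilibrium is for both agents to exit everywhere.

*Proof.* Take $\theta$ from Lemma 5.2 and put $H=3/\theta$. Choose a projective plane whose order $k$ is a power of two with $H\le k<2H$. Agent 1 may name a point, bet on a line, or exit. Agent 2 may name a line, bet on a point, or exit. Each has $2(k^2+k+1)+1$ actions. An agent's cost is $H$ minus the following reward.

- Exiting earns $0$.
- Naming earns $1$ if the opponent names an incident object, and $-H$ otherwise.
- Betting on an object earns $H$ if the opponent names it, and $-1$ otherwise.

Let $s$ recommend naming a uniformly random incident pair. Obedience earns $1$. A bet earns at most $(H+1)/(k+1)-1\le0$ in expectation. Naming another object earns $(1-Hk)/(k+1)<0$. This proves part 1.

Since the states are i.i.d., (2) equals the expected stage cost plus a constant. Take $\rho_0=1/(16H)$. Experimentation then changes a difference of expected rewards by at most $1/4$. In a $\delta$-subjective equilibrium, the action in each bin is therefore within $1/2$ of optimal against the opponent's baseline policy.

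Consider a bin in which an agent names an object. Let $y$ be the fraction of the bin on which the opponent does not name an incident object. Let $y_o$ be the fraction on which the opponent names a given object $o$. Comparison with exiting and with betting on $o$ gives
$$1-(H+1)y\ge-\tfrac12,\qquad(H+1)y_o-1\le\tfrac32.$$
Hence $y,y_o\le\theta$. By Lemma 5.2, neither agent has such a bin. Every bet then earns $-1$, so both agents must exit everywhere. Conversely, joint exit has gap zero. ∎

**Remark.** The obstruction is due to the dimension. By strictness and Theorem 5.1(1), the same costs on a cube of high enough dimension admit arbitrarily fine box configurations with gap zero in which nobody exits. Lemma 5.2 also excludes any box layout in dimension $d$ that $\theta/2$-realizes $s$. For two agents with $m$ actions each and $\epsilon=1/m$, the dimension in Theorem 5.1 must therefore satisfy
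$$d_0=\Omega(\log m/\log\log m).$$

## 6 Policy-Updating Dynamics with Uniform Quantizers

The preceding results describe where the algorithm can stop. We now give a game in which it is driven to a policy with large regret.

We use the idealized process with inertia, a modification that is also used in the simulations of [1]. After each phase, agent $i$ is independently inactive with probability $\lambda_i\in(0,1)$. An active agent keeps its policy if it is a $\delta$-best reply according to (2). Otherwise it draws uniformly from its $\delta$-best replies.

Let the states be i.i.d. uniform on $[0,1]$. Agent 1 chooses a row and agent 2 a column, with costs $(c^1,c^2)$ as follows.

| | $0$ | $1$ | $\mathsf p$ |
|---|---|---|---|
| $0$ | $(1,0)$ | $(2,3)$ | $(0,1)$ |
| $1$ | $(2,3)$ | $(1,0)$ | $(0,1)$ |
| $\mathsf e$ | $(0,3)$ | $(0,3)$ | $(3,1)$ |

**Theorem 6.1.** Let agents 1 and 2 use $2n$ and $3n$ equal intervals respectively, and suppose $6\max_i\rho^i<\delta<1/6$. There is $\kappa>0$, depending only on $\lambda_1,\lambda_2$, such that from every initial policy the process reaches a $\delta$-subjective equilibrium within $5k$ phases with probability at least $1-n(1-\kappa)^k$. For every $n$, every such equilibrium satisfies
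$$R^1(\pi)=\frac{2}{3(1-\beta^1)},\qquad R^2(\pi)=\frac{1}{3(1-\beta^2)}.$$

*Proof.* Divide $[0,1]$ into $n$ blocks of length $1/n$. On one block, write the policies as $(a_1,a_2)$ and $(b_1,b_2,b_3)$. Action $a_1$ meets $b_1,b_2$ with probabilities $2/3,1/3$, and $a_2$ meets $b_3,b_2$ with these probabilities. Actions $b_1$ and $b_3$ meet only $a_1$ and $a_2$ respectively, while $b_2$ meets both equally often.

Without experimentation, expected stage costs in a bin are multiples of $1/3$ for agent 1 and of $1/2$ for agent 2. Experimentation changes their differences by at most $6\max_i\rho^i$. The $\delta$-best replies are therefore exactly the unperturbed best replies. The following table lists all cases up to reflection, with $a\in\{0,1\}$.

| Agent 1's policy | Agent 2's unique reply | Agent 1's replies to that |
|---|---|---|
| $(a,1-a)$ | $(a,\mathsf p,1-a)$ | $(a,1-a)$ |
| $(a,a)$ | $(a,a,a)$ | $(\mathsf e,\mathsf e)$ |
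| $(\mathsf e,\mathsf e)$ | $(\mathsf p,\mathsf p,\mathsf p)$ | all of $\{0,1\}^2$ |
| $(a,\mathsf e)$ | $(a,\mathsf p,\mathsf p)$ | $(a,0)$ and $(a,1)$ |

Call a block *settled* if both policies are as in the first row. A settled block stays settled, since both replies there are unique. A configuration is a $\delta$-subjective equilibrium exactly when all blocks are settled.

Suppose that in five consecutive phases the only active agents are $2,1,2,1,2$, in this order. This event has a probability $2\kappa>0$ that depends only on the inertias. Given the event, the table shows that any fixed block ends up settled with probability at least $1/2$, whatever the starting policy. Iterating and taking a union bound over blocks gives the convergence estimate.

On a settled block, the joint action has law
$$s(0,0)=s(1,1)=\tfrac13,\qquad s(0,\mathsf p)=s(1,\mathsf p)=\tfrac16.$$
The mean stage costs are $2/3$ and $1/3$. Each agent has a reply of cost zero to every action the opponent uses, and the state determines that action. Both best-reply values are thus zero, which gives the regrets. ∎

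The limit $s$ is not even a mixture of Nash equilibria of the stage game. A Nash equilibrium supported within the support of $s$ and using $(0,0)$ would have agent 1 play $0$ surely. Agent 2 would then play $0$, and agent 1 would deviate to $\mathsf e$.

**Remark.** The differences of limiting Q-values are bounded away from $\delta$. For fixed $n$ and $k$ and long enough phases, the learned best-reply sets therefore agree with the idealized ones for $5k$ phases with probability arbitrarily close to one, as in [1, Proposition 5.2].

**Remark.** Theorem 6.1 refutes [1, Proposition 6.1] when deviations may depend on the state, which is the sense of near-optimality used in its proof. Deviations using $6n$ equal intervals already suffice. If that proposition is read as confining each agent to its own bins, the example does not contradict it. Theorem 4.1 then identifies what the rest points amount to in the limit.

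## 7 Conclusion

We showed that, for games with continuous positive transition densities, stationary correlated equilibrium is the strongest guarantee on the limits of rest points of decentralized Q-learning with private quantizers. Box bins restrict these limits in every fixed dimension, but approximate all of them as the dimension grows. Even on an interval, uniform quantizers can lead the policy updates to a regret that refinement does not reduce.

Several questions remain open. The dimension supplied by Theorem 5.1 is far larger than our lower bound, and we do not know whether it must grow with the accuracy when the action sets are fixed. We also do not know whether Theorem 5.2 extends to general convex bins. Finally, our characterization uses transition densities, and we have not determined the limit set for kernels that are only weakly continuous.
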